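# Boundary Estimation from Point Clouds in High Dimensions: A Sharp Threshold and the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many sample points are needed to find the boundary of a domain in $\mathbb R^d$ when $d$ is large. Suppose the boundary has reach $R$, and a ball of radius $R$ inside the domain holds about $N$ sample points. For $N\ge e^{\eta d}$, with any fixed $\eta>0$, we prove that the minimax error in relative volume is of order $d^{-1/2}N^{-2/(d+1)}$, with constants independent of the dimension. The error already tends to zero for subexponential $N$, while nothing can be recovered if $N\to0$. Boundary estimation therefore has a sharp threshold, located where the spacing of the points equals the reach. By contrast, $r$-convex hulls and $\alpha$-shapes need $N\ge(cd)^{d/2}$. We deduce guarantees for the distance to the boundary, the normal vector and the boundary strip test. The proof uses Brownian motion on the boundary in place of coordinate charts.

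### Notation

- $\Omega,\ \Sigma$: a bounded open subset of $\mathbb R^d$, $d\ge2$, and its boundary. We set $m=d-1$.
- $|\cdot|,\ \omega_d$: volume or area, and the volume of the unit ball.
- $s,\ \nu$: the signed distance to $\Sigma$, positive in $\Omega$, and the inward unit normal.
- $u=\chi\circ s$: the truncated distance. Here $\chi$ is a fixed smooth, odd, nondecreasing, 1-Lipschitz function, equal to the identity on $[-\frac14,\frac14]$ and constant on $[\frac12,\infty)$.
- $\langle f\rangle_\Gamma,\ \|f\|_\Gamma$: the average of $f$ over a hypersurface $\Gamma$, and $\langle f^2\rangle_\Gamma^{1/2}$.
- $c,C$: positive absolute constants, which may change from line to line.
- $c_*,C_*$: positive constants that depend only on the parameters $D,K$ of Section 1.1.

Primes, hats and subscripts pass from a domain to its $\Sigma,s,\nu,u$. No constant depends on $d$.

## 1. Introduction

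Calder, Park and Slepčev [8] introduced a test that finds the points of a cloud lying near the boundary of its support. Unlike methods based on triangulations, it can be run in high dimensions, and they applied it to image data with $d=784$. They also tracked the dimension in their error bounds. Those bounds require balls of radius $O(R/d)$ to contain sample points, so a ball of radius $R$ must contain $(cd)^d$ of them. This raises the question of how much of that cost belongs to the problem itself.

One cost is unavoidable. If the domain has the volume of $V$ balls of radius $R$, then about $V$ points are needed to visit all of its parts. We show that, up to a subexponential factor, there is no other cost. As soon as the spacing of the points is $0.99R$, most of the boundary can be located to within $O(Rd^{-3/2})$, and this order is optimal. At spacing $1.01R$ no estimator is asymptotically better than the empty set.

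### 1.1. Setting

We say that $\Omega$ has *reach at least $R$* if $\Sigma$ is a $C^1$ hypersurface and, for each $x\in\Sigma$, the open balls of radius $R$ centered at $x+R\nu(x)$ and $x-R\nu(x)$ lie inside and outside $\Omega$, respectively. This is the geometric assumption of [8]. The set need not be connected. We choose units so that $R=1$.

Fix $D\ge32$ and $K\ge2$. For $V\ge1$ let $\rho_{\min}=1/(V\omega_d)$. The model consists of all $\Omega\subset B(0,D)$ of reach at least 1, together with all probability densities $\rho$ that vanish outside $\Omega$ and satisfy
$$\rho_{\min}\le\rho\le K\rho_{\min}\quad\text{on }\Omega .$$
No continuity of $\rho$ is assumed. Note that $V\omega_d/K\le|\Omega|\le V\omega_d$. We observe an i.i.d. sample $\mathcal X=\{x^1,\dots,x^n\}$ from $\rho$, and set
$$N=n/V,\qquad h=N^{-1/(d+1)}.$$
A unit ball in $\Omega$ holds about $N$ points. For large $d$, the number $h$ is the spacing of the points in units of the reach. The minimax risk is
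$$\mathcal R=\inf_{\hat\Omega}\ \sup_{\Omega,\rho}\ \rho_{\min}\,\mathbb E\,|\hat\Omega\,\triangle\,\Omega| .$$
The empty set has risk at most 1.

### 1.2. Estimation of the domain

**Theorem 1.1 (Threshold and minimax rate).** *There is an absolute constant $\alpha\in(0,\frac14)$ such that the following hold for all $d\ge2$, $n\ge1$ and $V\ge1$.*

*(i) If $\log N\ge d^{1-\alpha}$, then*
$$\mathcal R\le C_*\Big(1+\frac d{\log N}\Big)^2\frac{h^2}{\sqrt d}. \tag{1.1}$$

*(ii) If $N\ge1$ and $4^d\le V\le(D/8)^d$, then $\mathcal R\ge c_*h^2/\sqrt d$.*

*(iii) If $V\le(D/8)^d$, then $\mathcal R\ge1-2N$.*

Thus, for $V$ as in (ii) and $N\ge e^{\eta d}$,
$$\boxed{\ \mathcal R\asymp d^{-1/2}\,(V/n)^{2/(d+1)}\ }$$
with constants depending only on $\eta,D,K$. Moreover, the sample size needed for any fixed risk in $(0,1)$ is $Ve^{o(d)}$.

The estimator chooses among finitely many smooth domains $\Omega_1,\dots,\Omega_M$ of reach at least 1, which are constructed in Section 3. With $\mu_n$ the empirical measure, it is
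$$\hat\Omega\in\operatorname*{argmin}_{\Omega_i}\Big\{\frac{\rho_{\min}}2|\Omega_i|+\mu_n(\Omega_i^c)\Big\}. \tag{1.2}$$
It is not computationally efficient. Section 6 gives an explicit estimator with a weaker guarantee.

### 1.3. Distance, normal vector and the boundary test

We apply the threshold rule of [8] to the signed distance of $\hat\Omega$: a point $x$ is declared a boundary point if $\hat s(x)<3\varepsilon/2$. A sample point is *misclassified* if it is declared and $s\ge2\varepsilon$ there, or if it is not declared and $s\le\varepsilon$ there.

**Corollary 1.2.** *Assume $\log N\ge d^{1-\alpha}$ and let $\delta$ be the right side of (1.1). Then*
$$\mathbb E\big\langle \min(|\hat s|,1/d)\big\rangle_\Sigma\le C_*\delta/d,\qquad \mathbb E\big\langle|\nabla\hat u-\nu|^2\big\rangle_\Sigma\le C_*\delta ,$$
*and for $0<\varepsilon\le1/(2d)$,*
$$\frac{\mathbb E\,\#\{\text{misclassified points}\}}{\mathbb E\,\#\{i:\ s(x^i)\le\varepsilon\}}\le \frac{C_*\delta}{\varepsilon d}.$$

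The last ratio is the test failure rate of [8, Section 5], with expected counts. For $N\ge e^{\eta d}$ it is small as soon as $\varepsilon\gg h^2d^{-3/2}$. These guarantees concern most of the boundary. Proposition 5.1 shows that the error at the worst point is at least of order $h^2$ for every estimator.

### 1.4. Related works

In fixed dimension the rate $n^{-2/(d+1)}$ is due to Mammen and Tsybakov [19]. The $r$-convex hull attains it in Hausdorff distance up to a logarithm [21]. Aamari, Aaron and Levrard [1] extend this to manifolds, with constants free of the ambient dimension but not of the intrinsic one. These results do not determine the dependence on $d$, and that dependence separates the methods:

| Method | Error in relative volume | $N$ for a small fixed error |
|---|---|---|
| Guarantees of [8] | | at least $(c_*d)^d$ |
| $r$-convex hull, $\alpha$-shape (Proposition 5.1) | at least $c_*\min(1,dh^2)$ | at least $(c_*d)^{d/2}$ |
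| Estimator (1.2) | $h^2/\sqrt d$ | $e^{o(d)}$ |

Hickok, Galanti, Al Dalahmah and Blumberg [14] analyze a boundary score using polynomially many neighbors. They model the neighbors as uniform on a ball or half-ball, which presupposes that the cloud resolves the curvature. For learning convex bodies in high dimensions see [18] and the account in [13].

The idea that low-degree expansions make high-dimensional classes subexponentially small is known from Klivans, O'Donnell and Servedio [16] and Bizeul and Klartag [5]. Both work with labeled data under a fixed log-concave measure. The preprint [24] obtains sample complexity $\exp(\Theta(\sqrt d\log d))$ in total variation for a class of densities with Lipschitz score.

Our problem offers no fixed reference measure. Moving a surface by $\zeta$ can multiply its area by $e^{d\zeta}$, so even nearby surfaces may carry their area in different places. Local charts lose a factor $C^d$, which hides the threshold. We instead run Brownian motions on all candidate boundaries, driven by the same noise, so that Wiener space serves as a common chart. This brings surfaces to within distance nearly $1/d$ of each other. At that distance their area measures can be compared, and an eigenfunction expansion gives the sharp rate. Brendle's logarithmic Sobolev inequality [7] fixes the location of the threshold. Other borrowed tools are credited where they appear.

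**Outline.** Section 2 proves estimates on a single boundary. Section 3 bounds the metric entropy of the class of domains, which is the main step. Sections 4 and 5 prove the upper and lower bounds, and Section 6 discusses computation. The appendices contain postponed proofs and the standard inequalities we use.

## 2. Preliminary results

Let $\mathcal D=\mathcal D(V,D)$ be the class of domains in $B(0,D)$ with $C^\infty$ boundary, reach at least 1 and volume at most $V\omega_d$. No bound is placed on higher derivatives. Set $S=dV\omega_d$.

**Lemma 2.1 (Geometry).** *Let $\Omega\in\mathcal D$. For $x,y\in\Sigma$,*
$$|(y-x)\cdot\nu(x)|\le\tfrac12|y-x|^2,\qquad|\nu(x)-\nu(y)|\le|x-y|. \tag{2.1}$$
*The map $(z,t)\mapsto z+t\nu(z)$ is a diffeomorphism from $\Sigma\times(-1,1)$ onto $\{|s|<1\}$. Its Jacobian is $\prod_i(1-t\kappa_i)$, where the principal curvatures satisfy $|\kappa_i|\le1$. Moreover:*

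- *$|\Sigma|\le d|\Omega|\le S$, and the Ricci curvature of $\Sigma$ is at least $-m$;*
- *for $|\zeta|<1$, the surface $\{s=\zeta\}$ has reach at least $1-|\zeta|$ and area at most $e^{d|\zeta|}S$;*
- *$|u|\le\frac12$, $|\nabla u|\le1$ and $\|\nabla^2u\|_{\rm op}\le C$ on $\mathbb R^d$.*

*Proof.* The first inequality says that $y$ lies in neither tangent ball at $x$. The inner ball at one point is disjoint from the outer ball at the other, so $|x-y\pm(\nu(x)+\nu(y))|^2\ge4$. Adding these two inequalities gives the second claim in (2.1).

The description of the tube is standard [11]. Integrating the Jacobian over $0<t<1$ gives $|\Omega|\ge|\Sigma|/d$. The Ricci eigenvalues are $\kappa_i\sum_{j\ne i}\kappa_j$. The other claims follow from the Jacobian, the tangent balls and $\|\nabla^2s\|_{\rm op}\le1/(1-|s|)$. ∎

Put $a_m=(2\pi e/m)^{m/2}$. Since $\omega_d\le(2\pi e/d)^{d/2}$, we have $S\le3dVa_m$.

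**Lemma 2.2 (Heat kernel).** *Let $p_t$ be the kernel of $e^{t\Delta}$ on a closed smooth hypersurface of reach at least 1. For $t>0$ and $A\ge2$,*
$$p_t\le(4\pi t)^{-m/2}e^{m^2t/6},\qquad\quad p_{t_A}\le \frac{e^{m/(2A)}}{a_m}\quad\text{where }t_A=\frac{2+\log A}m .$$

*Proof.* Brendle [7, Theorem 1] proves that a smooth positive probability density $f$ on a closed $m$-dimensional submanifold of Euclidean space, with mean curvature vector $\mathbf H$, satisfies
$$\int f\log f+m+\frac m2\log4\pi\le\int\frac{|\nabla f|^2}f+\int f|\mathbf H|^2 .$$
Apply this after dilating by $(2m/g)^{1/2}$, and use $|\mathbf H|\le m$. For every $g>0$ we get
$$\int f\log f-\frac g{2m}\int\frac{|\nabla f|^2}f\le\frac m2(g-1-\log g)-\log a_m. \tag{2.2}$$

We integrate this by the method of Gross and Davies [10, Chapter 2]. Let $v_t$ be a positive solution of the heat equation. Given a function $g(y)$, let $y=1/q$ decrease from 1 to 0 according to $dt=-g(y)\,dy/(2my(1-y))$. Differentiation shows that $-\frac{d}{dy}\log\|v_t\|_q$ equals the left side of (2.2) for $f=v_t^q/\int v_t^q$. Hence
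$$p_T\le a_m^{-1}\exp\Big(\frac m2\int_0^1(g-1-\log g)\,dy\Big),\qquad T=\frac1{2m}\int_0^1\frac{g\,dy}{y(1-y)} .$$
The choice $g=2mt\,y(1-y)$ gives the first bound. For $g=\min(1,Ay,A(1-y))$ the integral in the exponent is $1/A$ and $T\le t_A$. Since $\sup p_t$ is nonincreasing in $t$, the second bound follows. ∎

**Lemma 2.3 (Counting eigenvalues).** *Let $\Omega\in\mathcal D$, $A\ge16$ and $|\zeta|\le2/A$. The number of eigenvalues of $-\Delta$ on $\{s=\zeta\}$ that do not exceed $\Lambda=d^2/r^2$ is at most $3dVe^{Cd/A}$ if $r=A$, and at most $VC^dr^{-m}$ if $r\le1$.*

*Proof.* Dilate the surface by $1/(1-|\zeta|)$. This lowers the eigenvalues and gives reach at least 1 and area at most $3dVa_me^{Cd/A}$. The count is at most $e^{\Lambda t}\int p_t(x,x)\,dx$. Apply Lemma 2.2 with $t=t_A$ in the first case and $t=m/\Lambda$ in the second. ∎

The next lemma is the source of the factor $d^{-1/2}$. A bounded Hessian allows the Laplacian to be of size $d$, but typically it is of size $\sqrt d$. The proof adapts the change of variables argument for divergences on Wiener space [22].

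**Lemma 2.4 (The Laplacian is subgaussian).** *Let $\Gamma$ be a closed smooth hypersurface of reach at least $\frac12$, and let $v=u'-u$ with $\Omega,\Omega'\in\mathcal D$. Then $\langle e^{\tau\Delta_\Gamma v}\rangle_\Gamma\le e^{C\tau^2d}$ for all $\tau\in\mathbb R$.*

*Proof.* Since $|\Delta_\Gamma v|\le Cd$, it suffices to treat $|\tau|\le c$. Let $\xi=\nabla_\Gamma v$, let $\pi$ be the nearest point map onto $\Gamma$, and put $\Psi(x)=\pi(x+\tau\xi(x))$.

The point $y=x+\tau\xi(x)$ is within $C\tau^2$ of $\Gamma$. So $D\pi(y)$ is the orthogonal projection onto $T_{\Psi(x)}\Gamma$, followed by a map with eigenvalues $1+O(\tau^2)$. Let $\mathbf n$ be the normal to $\Gamma$ and $e_1,\dots,e_m$ an orthonormal basis of $T_x\Gamma$. The signed Jacobian of $\Psi$ is then
$$e^{O(\tau^2d)}\det\big[\mathbf n(\Psi(x)),\ e_1+\tau\partial_1\xi,\ \dots,\ e_m+\tau\partial_m\xi\big],$$
with columns written in the basis $\mathbf n(x),e_1,\dots,e_m$.

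This matrix is $I+Q$, where $\|Q\|_{\rm op}\le C|\tau|$ and $\operatorname{tr}Q=\tau\Delta_\Gamma v+O(\tau^2)$. The series for $\log\det(I+Q)$ shows that the Jacobian is at least $\exp(\tau\Delta_\Gamma v-C\tau^2d)$. Since $\Psi$ is homotopic to the identity, its Jacobian has average 1. ∎

**Lemma 2.5.** *In the setting of Lemma 2.4, let $\Pi$ be the spectral projection of $-\Delta_\Gamma$ onto $[0,\Lambda]$. For all measurable $E\subset\Gamma$ and $\theta\ge1$,*
$$\int_E|v|\le\frac{C\sqrt d}\Lambda\big(\theta^{3/2}|E|+e^{-\theta}|\Gamma|\big)+|\Gamma|\,\|\Pi v\|_\Gamma .$$

*Proof.* Lemma 2.4 gives $\|\Delta v\|_\Gamma\le C\sqrt d$ and
$$\big\langle(|\Delta v|-C\sqrt{d\theta})_+\big\rangle_\Gamma\le C\sqrt d\,e^{-2\theta}.$$
By Jensen's inequality the last bound also holds for $e^{t\Delta}\Delta v$. With $T=\theta/\Lambda$, write $v=e^{T\Delta}v-\int_0^Te^{t\Delta}\Delta v\,dt$. The time integral has $L^1(E)$ norm at most $CT(\sqrt{d\theta}\,|E|+\sqrt d\,e^{-2\theta}|\Gamma|)$. For the other term, $\|e^{T\Delta}v\|_\Gamma\le\|\Pi v\|_\Gamma+e^{-\theta}\|\Delta v\|_\Gamma/\Lambda$. ∎

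## 3. Nonasymptotic entropy bounds

We treat two regimes together. The absolute constant $p\ge16$ will be taken large, and the absolute constant $r_0\le\frac14$ small.

- **Sparse regime:** $A\ge16$, $d\ge A^p$, $r=A$ and $w=1/A$.
- **Dense regime:** $A=16$, $d\ge2$, $0<r\le r_0$ and $w=r^2$.

Call a partition of $\mathcal D$ *admissible* if the logarithm of its number of cells is at most
$$C_*Ve^{Cd/A}\quad\text{(sparse)},\qquad\qquad VC_*^d\,r^{-m}\quad\text{(dense)}. \tag{3.1}$$
Both bounds absorb factors of the form $\exp(Cd^{7/8}\log(dA))$, and in particular powers of $d$. Splitting each cell of an admissible partition into admissibly many pieces gives an admissible partition.

**Theorem 3.1 (Metric entropy).** *In both regimes there is an admissible partition of $\mathcal D$ such that any two domains in one cell satisfy*
$$|\Omega\,\triangle\,\Omega'|\le C_*\,r^2d^{-1/2}\,V\omega_d .$$

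### 3.1. A coarse partition from Brownian motion

Let $B$ be a standard Brownian motion in $\mathbb R^d$ and let $P=I-\nu\otimes\nu$. The diffusion on $\Sigma$ with generator $\Delta_\Sigma$ is the strong solution of
$$dX_t=\sqrt2\,P(X_t)\,dB_t+\mathbf H(X_t)\,dt; \tag{3.2}$$
see [15, Chapter 3]. We use the same $B$ for all domains. Set $k=\lceil d^{7/8}\rceil$.

**Lemma 3.2 (A common chart).** *There is a space $\mathcal H$ of square integrable functions of $B$, depending only on $d$ and $A$, with $\dim\mathcal H\le\exp(Ck\log(dA))$ and the following property. For every $\Omega\in\mathcal D$ and every starting point on $\Sigma$, the vector $Y=(X_{t_A},\nu(X_{t_A}))$ satisfies*
$$\mathbb E|Y-\Pi_{\mathcal H}Y|^2\le\beta:=A^C/k,$$
*where $\Pi_{\mathcal H}$ projects each coordinate orthogonally onto $\mathcal H$.*

The proof is in Appendix A. For an ordered pair of domains, define the set on which their boundaries roughly agree:
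$$G(\Omega,\Omega')=\big\{x\in\Sigma:\ |u'(x)|\le w,\ \ |\nabla u'(x)-\nu(x)|\le\tfrac14\big\}.$$

**Proposition 3.3.** *There is an admissible partition such that any $\Omega,\Omega'$ in one cell satisfy*
$$\int_\Sigma(u')^2\le A^Cd^{-7/4}S,\qquad \sup_{\mathbb R^d}|u-u'|\le r^2,\qquad|\Sigma\setminus G(\Omega,\Omega')|\le3r^2d^{-4}S. \tag{3.3}$$

*Proof.* Write $t=t_A$, so that $e^{mt}=e^2A$.

1. We first choose starting points, by a soft covering argument in the sense of Wyner [23]. Let $n_0=\lceil96\,dVe^{m/(2A)}\log d\rceil$, and draw $z_1,\dots,z_{n_0}$ independently and uniformly from $\Sigma$. For fixed $y$, the variables $p_t(z_i,y)$ have mean $1/|\Sigma|\ge1/S$ and are bounded by Lemma 2.2. By Chernoff's bound, their average is below $1/(2S)$ with probability at most $d^{-4}$.

   We may therefore fix, for each $\Omega$, points $z_i$ for which the set of such $y$ has area at most $d^{-4}S$. Let $X^i$ be the solution of (3.2) at time $t$, started at $z_i$. Every measurable $F:\Sigma\to[0,1]$ then satisfies
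$$\int_\Sigma F\le2S\max_i\mathbb EF(X^i)+d^{-4}S. \tag{3.4}$$

2. Each $\Pi_{\mathcal H}(X^i,\nu(X^i))$ lies in the ball of radius $D+1$ in $\mathcal H^{2d}$. Divide this ball into $(CDd)^{2d\dim\mathcal H}$ pieces of diameter at most $1/d$. Place two domains in one cell if their pieces agree for every $i\le n_0$. This partition is admissible.

3. Let $\Omega,\Omega'$ share a cell, fix $i$, and write $X=X^i$ and $X'=X'^i$. We may assume $\beta\ge1/d$. Lemma 3.2 gives
$$\mathbb E|X-X'|^2+\mathbb E|\nu(X)-\nu'(X')|^2\le C\beta .$$
Splitting both factors into their components in $\mathcal H$ and $\mathcal H^\perp$ also gives
$$\big|\mathbb E\,\nu'(X')\cdot(X-X')\big|\le1/d+2\beta .$$
Now expand $u'$ about $X'$, where $u'=0$ and $\nabla u'=\nu'(X')$. We obtain
$$|\mathbb E\,u'(X)|\le C\beta,\qquad\mathbb E|\nabla u'(X)-\nu(X)|^2\le C\beta. \tag{3.5}$$
The second bound controls the tangential gradient of $u'$ on $\Sigma$. The Poincaré inequality (C.1) yields $\operatorname{Var}u'(X)\le A^C\beta/d$. Hence $\mathbb E\,u'(X)^2\le A^C/k^2$, and (3.4) proves the first bound in (3.3).

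4. In the sparse regime the second bound is trivial. The functions $|u'|$ and $|\nabla u'-\nu|$ are $C$-Lipschitz on $\Sigma$. By Step 3, their means at $X$ are at most $1/(2A)$ if $p$ is large. By (C.2), $X\notin G(\Omega,\Omega')$ has probability at most $2e^{-cd/A^4}\le d^{-4}$. Then (3.4) gives the third bound.

   In the dense regime we intersect the partition with that of Lemma B.1, which gives the second bound. As the Hessians are bounded, it follows that $|\nabla u-\nabla u'|\le Cr\le\frac14$. Thus $G(\Omega,\Omega')=\Sigma$. ∎

### 3.2. Refinement by eigenfunctions

Set $\ell=\min(r,1)/(4d)$.

**Proposition 3.4.** *Let $\mathcal C$ be a subset of a cell of Proposition 3.3, and fix $\Omega_0\in\mathcal C$. Then $\mathcal C$ splits into admissibly many pieces such that any $\Omega,\Omega'$ in one piece satisfy*
$$\int_\Sigma|u'|\le Cr^2d^{-3/2}\Big(S+\int_{G}\psi^{3/2}\Big), \tag{3.6}$$
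*where $G=G(\Omega,\Omega_0)$ and $\psi=d|u_0|+\log(1+|u_0|/\ell)$.*

*Proof.* 1. Consider the parallel surfaces $\Gamma_j=\{s_0=j\ell\}$ for integers $|j|\le w/\ell+1$. There are at most $Cd$ of them, and $|j|\ell\le2/A$. Let $\Pi_j$ be the spectral projection on $\Gamma_j$ onto $[0,\Lambda]$, with $\Lambda=d^2/r^2$.

By (3.3), $\|\Pi_j(u-u_0)\|_{\Gamma_j}\le r^2$. For each $j$, divide this ball into pieces of diameter $r^2e^{-3d}$, and split $\mathcal C$ accordingly. By Lemma 2.3 the number of pieces is admissible. If $\Omega,\Omega'$ share a piece, then $v=u'-u$ satisfies $\|\Pi_jv\|_{\Gamma_j}\le r^2e^{-3d}$ for all $j$.

2. Write $x\in G$ as $z+\zeta\nu_0(z)$, with $z\in\Sigma_0$ and $\zeta=u_0(x)$. Put $\pi_j(x)=z+j\ell\nu_0(z)\in\Gamma_j$ and $G_j=\{x\in G:|\zeta-j\ell|\le\ell\}$. Each point of $G$ lies in at most three of the sets $G_j$.

The map $\pi_j$ is injective on $G$. Indeed, $\nu(x)\cdot\nu_0(z)\ge\frac34$. By (2.1), any other point of $\Sigma$ on the same normal line is at distance at least $\frac32>2w$ from $x$. On $G_j$ the Jacobian of $\pi_j$ is
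$$\nu(x)\cdot\nu_0(z)\prod_i\frac{1-j\ell\kappa_i}{1-\zeta\kappa_i},$$
where the $\kappa_i$ are the curvatures of $\Sigma_0$ at $z$. It lies in $[c,C]$ because $d\ell\le\frac14$.

On $\Sigma$ we have $u'=v$. Linear interpolation of $v$ between adjacent levels has error at most $C\ell^2$. Therefore
$$\int_G|u'|\le C\ell^2S+C\sum_j\int_{\pi_j(G_j)}|v| .$$

3. Apply Lemma 2.5 on $\Gamma_j$ with $\theta_j=1+d|j|\ell+2\log(1+|j|)$. Since $|\Gamma_j|\le e^{d|j|\ell}S$,
$$\sum_je^{-\theta_j}|\Gamma_j|\le CS,\qquad\sum_j|\Gamma_j|\,r^2e^{-3d}\le Cr^2d^{-3/2}S .$$
On $G_j$ we have $\theta_j\le C(1+\psi)$, so
$$\sum_j\theta_j^{3/2}|\pi_j(G_j)|\le C\int_G(1+\psi^{3/2}).$$
Finally, $\sqrt d/\Lambda=r^2d^{-3/2}$ and $\ell^2\le r^2d^{-2}$. The integral over $\Sigma\setminus G$ is controlled by (3.3). ∎

### 3.3. From surfaces to volumes

**Lemma 3.5.** *For $\Omega,\Omega'\in\mathcal D$,*
$$|\Omega\setminus\Omega'|\le CD\,\mathcal I,\qquad \mathcal I=\int_\Sigma|u'|+\int_{\Sigma'}|u|+|\Sigma\setminus G(\Omega,\Omega')| .$$

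*Proof.* Let $a=c/d$ with $c$ small. Put $W=\Omega\setminus\overline{\Omega'}$ and $W_0=W\cap\{|s|+|s'|\le2a\}$.

A point of $W_0$ has the form $z+t\nu(z)$ with $z\in\Sigma$ and $0<t\le2a$. If $z\in G(\Omega,\Omega')$, then $u'$ increases at rate at least $\frac12$ along this segment and is negative at its end. So $t\le2|u'(z)|$. The normal Jacobian is bounded for $t\le2a$, and hence $|W_0|\le C\mathcal I$.

Next let $\varphi=\mathbf 1_W\min\{1,((|s|+|s'|)/a-1)_+\}$. Its jumps lie on $\Sigma\cup\Sigma'$. They are at most $|u'|/a$ on $\Sigma$ and at most $|u|/a$ on $\Sigma'$. Inside $W$ its gradient is at most $(2/a)\mathbf 1_{W_0}$. Thus its total variation is at most $Cd\,\mathcal I$, and
$$d\int\varphi=-\int x\cdot D\varphi\le CDd\,\mathcal I .$$
Since $|W|\le|W_0|+\int\varphi$, the lemma follows. ∎

*Proof of Theorem 3.1.* We apply Proposition 3.4 twice.

First apply it to each cell of Proposition 3.3. On $G$ we have $\psi\le d|u_0|+\log(1+d)$. By (3.3) and Hölder's inequality, $\int_G\psi^{3/2}\le A^Cd^{3/16}S$. So within each new cell
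$$\int_\Sigma|u'|\le A^Cr^2d^{-21/16}S. \tag{3.7}$$

Now apply it to each new cell, with a reference domain $\Omega_0$ from that cell. Both (3.3) and (3.7) hold with $u_0$ in place of $u'$. Since $r\le A$, the Cauchy–Schwarz inequality gives
$$\int_\Sigma(d|u_0|)^{3/2}\le d^{3/2}\Big(\int_\Sigma|u_0|\Big)^{1/2}\Big(\int_\Sigma u_0^2\Big)^{1/2}\le A^Cd^{-1/32}S .$$
Also,
$$\int_\Sigma\log^{3/2}(1+|u_0|/\ell)\le \frac C\ell\int_\Sigma|u_0|\le A^Cd^{-5/16}S .$$
Both are at most $CS$, because either $A=16$, or $d\ge A^p$ with $p$ large. Hence $\int_\Sigma|u'|\le Cr^2d^{-3/2}S$ for every ordered pair in a final cell. Lemma 3.5, (3.3) and $S=dV\omega_d$ complete the proof. ∎

## 4. Error bounds for the estimators

The rule (1.2) is an excess mass criterion [20], minimized over a net as in [19].

*Proof of Theorem 1.1(i).* Apply Theorem 3.1 to $\mathcal D(2V,2D)$, and take one domain $\Omega_i$ from each of the $M$ cells. By Lemma B.2, every $\Omega$ in the model satisfies $\min_i\rho_{\min}|\Omega_i\triangle\Omega|\le C_*r^2/\sqrt d$.

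Let $\mu$ be the law of $x^1$ and $Z=\max_i\{\frac34\mu(\Omega_i^c)-\mu_n(\Omega_i^c)\}$. Since $1-e^{-1/2}\ge\frac38$, we have $\mathbb Ee^{nZ/2}\le M$, and so $\mathbb EZ\le2\log M/n$. For every $i$,
$$\frac{\rho_{\min}}4|\hat\Omega\triangle\Omega|\le\frac{\rho_{\min}}2\big(|\hat\Omega|-|\Omega|\big)+\frac34\mu(\hat\Omega^c)\le\frac{\rho_{\min}}2\big(|\Omega_i|-|\Omega|\big)+\mu_n(\Omega_i^c)+Z .$$
Taking expectations with the best $i$ gives
$$\rho_{\min}\mathbb E|\hat\Omega\triangle\Omega|\le C_*\frac{r^2}{\sqrt d}+\frac{8\log M}n. \tag{4.1}$$

Let $C_1$ be a large constant depending on $D$ and $K$. If $C_1h\le r_0$, use the dense regime with $r=C_1h$. Then $\log M/n\le C_*^dC_1^{1-d}h^2\le h^2/\sqrt d$, and (1.1) follows.

Otherwise $h\ge c_*$. Set $\alpha=1/(2p)$ and $A=C_2(1+d/\log N)$. Choose the absolute constant $C_2\ge16$ so that the factor $e^{Cd/A}$ in (3.1) is at most $\sqrt N$. Since $A\le2C_2d^\alpha$, we have $d\ge A^p$ once $d$ exceeds an absolute constant. The sparse regime then gives $\log M/n\le C_*N^{-1/2}\le C_*/\sqrt d$, and (4.1) yields (1.1). For the remaining bounded values of $d$, the unit ball as sole candidate suffices. ∎

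*Proof of Corollary 1.2.* Put $\mathcal V=|\hat\Omega\triangle\Omega|$. The divergence theorem gives $|\Sigma|\ge d|\Omega|/D$, so $\mathbb E\mathcal V\le C_*\delta|\Sigma|/d$. The tube formula and integration by parts used below remain valid for $C^{1,1}$ boundaries.

1. At each $z\in\Sigma$, one of the two normal segments of length $\min(|\hat s(z)|,1/d)$ lies in $\hat\Omega\triangle\Omega$. The Jacobian there is at least $(1-1/d)^m\ge1/e$. Therefore
$$\int_\Sigma\min(|\hat s|,1/d)\le e\mathcal V. \tag{4.2}$$
This is the first claim. The same inequality holds with the two domains exchanged.

2. Let $a=c/d$. Multiply $\Delta_\Sigma\hat u$ by the truncation of $\hat u$ at $\pm a$, and integrate by parts. Since $|\Delta_\Sigma\hat u|\le Cd$, (4.2) gives $\int_{\Sigma\cap\{|\hat u|<a\}}|\nabla_\Sigma\hat u|^2\le Cd\mathcal V$.

   The part of $\Sigma$ where $|\hat u|\ge a$ has area at most $Cd\mathcal V$. So does the part where $\nabla\hat u\cdot\nu\le-\frac12$, since at each of its points a normal segment of length $a$ lies in $\hat\Omega\triangle\Omega$. On the rest of $\Sigma$ we have $|\nabla\hat u|=1$ and $|\nabla\hat u-\nu|^2\le4|\nabla_\Sigma\hat u|^2$. This proves the second claim.

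3. A location $x\in\Omega$ at which the test errs satisfies one of the following:
   - it lies in $\Omega\setminus\hat\Omega$;
   - it is within $\varepsilon$ of $\Sigma$, and $|\hat s|\ge\varepsilon/2$ at its nearest point on $\Sigma$;
   - it is within $3\varepsilon/2$ of $\hat\Sigma$, and $|s|\ge\varepsilon/2$ at its nearest point on $\hat\Sigma$.

   By (4.2), these locations have volume at most $C\mathcal V$. Let $W_i$ be the set of such locations for the candidate $\Omega_i$. Since $\mathbb Ee^{n\mu_n(W_i)}\le e^{2n\mu(W_i)}$, we have $\mathbb E\max_i\{\mu_n(W_i)-2\mu(W_i)\}\le\log M/n$. The expected number of misclassified points is thus at most $C_*n\delta$. The strip contains on average at least $n\rho_{\min}\varepsilon|\Sigma|/e\ge c_*n\varepsilon d$ points. ∎

## 5. Lower bounds

*Proof of Theorem 1.1(iii).* Let $L=\lfloor V\rfloor$. The ball $B(0,D-1)$ contains at least $((D-1)/4)^d\ge2L$ points at mutual distance at least 4. Form $L$ disjoint pairs, and select one point from each pair independently and uniformly. Let $\rho$ be uniform on the union of the unit balls centered at the selected points. It belongs to the model.

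Given the data, the two balls of a pair that received no sample point are equally likely. Such a pair contributes at least $\omega_d$ to the expected error. Hence $\mathcal R\ge(L-n)/V\ge1-2N$. ∎

For part (ii) we perturb a sphere by a Gaussian field. The usual disjoint bumps are poorly suited to high dimensions, because they are small on almost all of their support.

*Proof of Theorem 1.1(ii).* 1. Let $F$ be the centered Gaussian field on $\mathbb R^d$ with covariance $e^{-|x-y|^2/2}$. Let $Z(x)$ be the maximum of
$$|F(x)|,\qquad|\nabla F(x)|,\qquad\sup_{y\ne0}\frac{|F(x+y)-F(x)-\nabla F(x)\cdot y|}{|y|^2}.$$
The processes $F(y)$ and $\partial_e^2F(y)$, $|e|=1$, are $C$-Lipschitz in their indices as maps into $L^2$. The Sudakov–Fernique inequality gives
$$\mathbb E\sup_{|y|\le1}\|\nabla^2F(y)\|_{\rm op}\le C\sqrt d,\qquad\mathbb E\sup_{|y|\le2^j}|F(y)-F(0)|\le C2^j\sqrt d .$$
Summing over dyadic shells yields $\mathbb EZ(x)\le C\sqrt d$. Fix $Q=C\sqrt d$ so that $\mathbb P(Z(x)>Q)\le\frac1{100}$.

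2. We truncate $F$ using Bernard's symmetric Lasry–Lions operator [4]. Define
$$T_t^-g(x)=\inf_y\Big\{g(y)+\frac{|x-y|^2}{2t}\Big\},\qquad T_t^+g=-T_t^-(-g).$$
The operator $T_t^+T_{2t}^-T_t^+$ maps bounded functions to functions with $1/t$-Lipschitz gradient [4]. It preserves order. By direct computation, it fixes quadratic polynomials with Hessian $\lambda I$ when $|\lambda|<1/t$.

Apply it with $t=1/(4Q)$ to $F$ truncated at $\pm2Q$, and call the result $\tilde F$. Then $|\tilde F|\le2Q$ and $\nabla\tilde F$ is $4Q$-Lipschitz. If $Z(x)\le Q$, the truncated field lies between the two quadratics $F(x)+\nabla F(x)\cdot(y-x)\pm Q|y-x|^2$. Hence $\tilde F(x)=F(x)$ at such points.

3. Let $b^d=0.7V$, so that $3\le b\le D/8$. For $r\le1$ and a small absolute constant $\gamma$, put
$$\sigma=r/\sqrt d,\qquad a=\gamma\sigma^2/Q,\qquad f=a\tilde F(\cdot/\sigma).$$
Then $|f|\le2\gamma r^2/d$, $|\nabla f|\le C\gamma$, and $\nabla f$ is $4\gamma$-Lipschitz. Let $\vartheta$ be a smooth cutoff equal to 1 on $[-\frac12,\frac12]$ and supported in $[-1,1]$. Define
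$$\Omega_F=\{\Phi<0\},\qquad\Phi(x)=\frac{|x|^2-b^2}{2b}-\vartheta(|x|-b)\,f\Big(\frac{bx}{|x|}\Big).$$
The gradient of $\Phi$ is $\frac12$-Lipschitz and has norm at least $\frac34$ on $\{\Phi=0\}$. Taylor's formula shows that $\Omega_F$ has reach at least 1.

Its boundary is $\{|x|^2=b^2+2bf(bx/|x|)\}$, so its volume lies in $[\frac12V\omega_d,V\omega_d]$. The uniform density on $\Omega_F$ therefore belongs to the model. With $\Gamma=\partial B(0,b)$, polar coordinates give, for any two realizations $F,F_0$,
$$\rho_{\min}|\Omega_F\triangle\Omega_{F_0}|\ge\frac d{3b}\langle|f-f_0|\rangle_\Gamma. \tag{5.1}$$
All the $\Omega_F$ lie in a fixed ball whose volume exceeds theirs by a factor of at most $e^{r^2}$. Comparison with the uniform law on that ball bounds the mutual information: $I(F;\mathcal X)\le nr^2$.

4. Fix an estimator $\hat\Omega$. Let $E$ be the event that $\rho_{\min}|\hat\Omega\triangle\Omega_F|\le da/(60b)$ and that $Z(\cdot/\sigma)\le Q$ on at least nine tenths of $\Gamma$. We bound the probability of $E$ when $F$ and $\mathcal X$ are independent.

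Fix $\mathcal X$, and suppose that some $F_0$ satisfies $E$. By (5.1), every $F$ satisfying $E$ has
$$\big\langle\min\{|F(\cdot/\sigma)-\tilde F_0(\cdot/\sigma)|,1\}\big\rangle_\Gamma\le\tfrac15 .$$
The left side has mean at least $\frac35$, because the standard normal density is below $0.4$. It is a 1-Lipschitz function of $F(\cdot/\sigma)$ in the norm $\|\cdot\|_\Gamma$. By Gaussian concentration, the probability of $E$ is at most $e^{-0.08/\lambda}$, where $\lambda$ is the norm of the covariance operator.

A ball of radius $t$ centered on $\Gamma$ covers at most a fraction $(\pi t/2b)^m$ of $\Gamma$. Hence
$$\lambda\le\sup_{x\in\Gamma}\big\langle e^{-|x-\cdot|^2/2\sigma^2}\big\rangle_\Gamma\le(Cr/b)^m .$$

5. Under the true joint law, Fano's inequality (C.3) gives $\mathbb P(E)\le C(nr^2+1)(Cr/b)^m$. Since $n\le2b^dh^{-d-1}$ and $h\le1$, this is at most $\frac12$ for $r=c_*h$. The second condition in $E$ fails with probability at most $\frac1{10}$, by Markov's inequality. So with probability at least $\frac25$ the loss exceeds $da/(60b)\ge c_*h^2/\sqrt d$. ∎

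### 5.1. Comparison with other approaches

**Proposition 5.1.** *Assume the hypotheses of Theorem 1.1(ii).*

*(a) Every estimator contained in the convex hull of $\mathcal X$ has maximal risk at least $c_*\min(1,dh^2)$.*

*(b) Every estimator of $\Sigma$ has maximal expected Hausdorff error at least $c_*h^2$.*

Part (a) covers $r$-convex hulls and $\alpha$-shapes for every choice of their parameter. It is an instance of the classical cap argument; compare [3].

*Proof.* Let $\rho$ be uniform on $B(0,b)$, where $b^d=V$. A cap of height $t$ contains on average at most $Nd\,t(2bt)^{m/2}$ sample points. This is at most $\frac12$ for $t=c_*h^2$. Each point at depth less than $t$ therefore lies outside the convex hull with probability at least $\frac12$. The risk is at least $\frac12(1-(1-t/b)^d)$, which proves (a).

For (b), fix $z\in\partial B(0,b)$ and add $\gamma\tau^2\vartheta(|x-z|/\tau)$ to the defining function $(|x|^2-b^2)/2b$, with $\tau^2=ct$. As in Step 3 above, the new domain has reach at least 1. It is obtained by removing part of one such cap, and its boundary is at Hausdorff distance at least $ct$ from the sphere. The laws of the two uniform samples are within $\frac12$ in total variation, so the two-point bound gives (b). ∎

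## 6. Algorithms

The superexponential cost in Proposition 5.1(a) can also be avoided by an explicit rule. It is the plug-in method of Cuevas and Fraiman [9], used with a sharp frequency cutoff:
$$\tilde\rho(x)=\frac1{n(2\pi)^d}\sum_{j=1}^n\int_{|\xi|\le\Xi}e^{i\xi\cdot(x-x^j)}d\xi,\qquad\Xi=\frac d{eh},\qquad\tilde\Omega=\{\tilde\rho>\rho_{\min}/2\}.$$
Evaluating $\tilde\rho(x)$ takes $n$ distances and $n$ values of a Bessel function.

**Proposition 6.1.** *If in addition $\rho$ is Lipschitz on $\Omega$ with constant at most $dK\rho_{\min}$, then $\rho_{\min}\mathbb E|\tilde\Omega\triangle\Omega|\le CK^2h$.*

*Proof.* The loss is at most $4\|\tilde\rho-\rho\|_2^2/\rho_{\min}$. By Plancherel's theorem, the integrated variance is at most $\omega_d(\Xi/2\pi)^d/n\le\rho_{\min}h$. With $Y$ a standard Gaussian vector, the squared bias is at most
$$C\,\mathbb E\|\rho(\cdot+Y/\Xi)-\rho\|_2^2\le CK\rho_{\min}|D\rho|(\mathbb R^d)/\Xi .$$
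Finally, $|D\rho|(\mathbb R^d)\le2Kd$ because $|\Sigma|\le d|\Omega|$. ∎

**Remark 6.2.** This rule reaches a fixed accuracy $\delta$ with $V(CK^2/\delta)^{d+1}$ points. We do not know whether the threshold $Ve^{o(d)}$ can be reached in time polynomial in $n$. The exact size of the subexponential factor also remains open.

## Appendix A. Proof of Lemma 3.2

Let $t=t_A$, $J=\lceil kmt\rceil$ and $\eta=t/J$, so that $m\eta\le1/k$. Let $\mathcal G$ be generated by the increments of $B$ over the $J$ consecutive intervals of length $\eta$. Let $\mathcal H$ consist of the polynomials of degree at most $k$ in these $dJ$ variables. Its dimension is at most $(dJ+1)^k$.

Write $Y=\sum_jY_j$ for the Wiener chaos expansion. The coordinates of $\mathbb E[\sum_{j\le k}Y_j\mid\mathcal G]$ lie in $\mathcal H$. It therefore suffices to bound
$$\sum_{j>k}\mathbb E|Y_j|^2\qquad\text{and}\qquad\mathbb E\big|Y-\mathbb E[Y\mid\mathcal G]\big|^2$$
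by $Ce^{Cmt}/k$. For each of them we compare $X$ with a second solution $\bar X$ of (3.2), on the same surface and from the same point. By (2.1), $|Y-\bar Y|^2\le2|X_t-\bar X_t|^2$.

1. Drive $\bar X$ by a Brownian motion having correlation $e^{-1/k}$ with $B$. By Itô's formula, the drift of $|X-\bar X|^2$ is
$$2(X-\bar X)\cdot\big(\mathbf H(X)-\mathbf H(\bar X)\big)+4m-4e^{-1/k}\operatorname{tr}P(X)P(\bar X).$$
Since $\mathbf H$ is normal and $|\mathbf H|\le m$, (2.1) bounds the first term by $2m|X-\bar X|^2$. No derivative of the curvature enters. Also $\operatorname{tr}P(X)P(\bar X)\ge m-|X-\bar X|^2$. The drift is thus at most $6m|X-\bar X|^2+4m/k$, and Gronwall's lemma gives $\mathbb E|X_t-\bar X_t|^2\le e^{6mt}/k$. The first bound follows from
$$\mathbb E|Y-\bar Y|^2=2\sum_j(1-e^{-j/k})\,\mathbb E|Y_j|^2\ge\sum_{j>k}\mathbb E|Y_j|^2 .$$

2. Now drive $\bar X$ by a copy of $B$ that is conditionally independent of $B$ given $\mathcal G$. The pairs of increment paths on different intervals are independent. Condition on the positions $x,\bar x$ at the start of an interval, and restart time there. Then
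$$X_\eta=x+\sqrt2P(x)B_\eta+\sqrt2\int_0^\eta\big(P(X_\tau)-P(x)\big)dB_\tau+\int_0^\eta\mathbf H(X_\tau)\,d\tau .$$
The analogous formula holds for $\bar X$, with the same $B_\eta$.

   For $\tau\le\eta$ we have $\mathbb E|X_\tau-x|^2\le6m\eta$. Moreover $\|P(x)-P(y)\|_{\rm HS}^2\le2|x-y|^2$. So the stochastic integral has mean zero and second moment at most $24m\eta^2$. The last integral has norm at most $m\eta$, and (2.1) gives
$$|(x-\bar x)\cdot\mathbf H(X_\tau)|\le m\big(|x-\bar x|^2+\tfrac12|X_\tau-x|^2\big).$$
Expanding the square, we find
$$\mathbb E|X_\eta-\bar X_\eta|^2\le(1+Cm\eta)|x-\bar x|^2+C(m\eta)^2 .$$
After $J$ steps this yields $\mathbb E|X_t-\bar X_t|^2\le m\eta\,e^{Cmt}\le e^{Cmt}/k$. The second bound follows from $\mathbb E|Y-\bar Y|^2=2\,\mathbb E|Y-\mathbb E[Y\mid\mathcal G]|^2$. ∎

## Appendix B. Two approximation lemmas

The first lemma is the argument of Kolmogorov and Tikhomirov [17], with the dimension tracked.

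**Lemma B.1.** *For $r\le r_0$, the class $\mathcal D$ splits into at most $\exp(VC_*^dr^{-m})$ cells on which $\sup|u-u'|\le r^2$.*

*Proof.* For $r=r_0$, round the values of $u$ on an $r_0^2/4$-net of $B(0,D+1)$. It remains to pass from $r$ to $r/2$, since the costs form a geometric series.

Fix $\Omega_0$ in a cell for $r$. Throughout the cell, $|u-u_0|\le r^2$ and $|\nabla u-\nabla u_0|\le Cr$. Let $\gamma$ be a small absolute constant, and take a maximal $\gamma r$-separated subset of $\Sigma_0$. Balls of radius $\gamma r/2$ about its points are disjoint and lie in a tube of volume at most $2^m\gamma rS$. So it has at most $VC^dr^{-m}$ points. At each point, record $u$ to within $\gamma r^2$ and $\nabla u$ to within $\gamma r$. There are at most $C^d$ possible records per point.

If $\Omega,\Omega'$ have the same records, Taylor's formula gives $|u-u'|\le r^2/4$ within distance $2\gamma r$ of the net. For $r_0\le\gamma/2$ this region contains $\{|u_0|\le2r^2\}$. It therefore contains $\Sigma$, $\Sigma'$ and all points where $s$ and $s'$ have opposite signs. In particular, $\Sigma$ and $\Sigma'$ are within Hausdorff distance $r^2/4$. This gives $|u-u'|\le r^2/4$ at the remaining points too. ∎

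**Lemma B.2.** *Every $\Omega$ in the model is a limit, in volume of the symmetric difference, of domains in $\mathcal D(2V,2D)$.*

*Proof.* Fix $0<\tau<\frac14$. On $\{|s|<\tau\}$ the function $s$ is $C^{1,1}$, with $|\nabla s|=1$ and Hessian bounded by $1/(1-\tau)$. Let $s_\sigma$ be its mollification at scale $\sigma$, and put $\Omega_\sigma=\{s_\sigma>0\}$. As $\sigma\to0$, the boundaries are smooth and converge to $\Sigma$ together with their normals. For small $\sigma$ and all $x,y\in\partial\Omega_\sigma$,
$$|(y-x)\cdot\nu_\sigma(x)|\le\tfrac12(1+2\tau)|y-x|^2 .$$
This follows from Taylor's formula when $|x-y|\le\tau/2$, and from (2.1) and the convergence otherwise. Hence $(1+2\tau)\Omega_\sigma$ has reach at least 1. Let $\sigma\to0$ and then $\tau\to0$. ∎

## Appendix C. Concentration and information inequalities

Let $X$ have law $p_t(z,\cdot)$ on a closed manifold with Ricci curvature at least $-m$. The local Poincaré inequality [2, Theorem 4.7.2] gives
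$$\operatorname{Var}f(X)\le\frac{e^{2mt}}m\,\mathbb E|\nabla f(X)|^2. \tag{C.1}$$
The local logarithmic Sobolev inequality [2, Theorem 5.5.2] and Herbst's argument give, for 1-Lipschitz $f$ and $a>0$,
$$\mathbb P\big(f(X)\ge\mathbb Ef(X)+a\big)\le\exp\big(-\tfrac12me^{-2mt}a^2\big). \tag{C.2}$$

Let $\mathbb P$ be the joint law of two random elements, $\mathbb Q$ the product of their marginals, and $I$ their mutual information. Fano's inequality [12] states that every event $E$ with $\mathbb Q(E)<1$ satisfies
$$\mathbb P(E)\le\frac{I+\log2}{\log(1/\mathbb Q(E))}. \tag{C.3}$$

We also use three facts from [6].

- **Chernoff's bound.** An average of $n_0$ i.i.d. variables in $[0,b]$ with mean $a$ is below $a/2$ with probability at most $e^{-n_0a/(8b)}$.
- **Gaussian concentration.** A 1-Lipschitz function of a Gaussian vector whose covariance has norm $\lambda$ falls $a$ below its mean with probability at most $e^{-a^2/(2\lambda)}$.
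- **The Sudakov–Fernique inequality.** A centered Gaussian process indexed by a subset of $B(0,b)\subset\mathbb R^j$, and 1-Lipschitz into $L^2$, has expected supremum at most $b\sqrt j$.
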